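# $L^p$ adaptive density estimation by global thresholding: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kerkyacharian, Picard and Tribouley (1996) stated that their globally thresholded wavelet estimate has $L_p$ risk $O(n^{-sp/(1+2s)})$ over Besov balls of compactly supported densities, for $2\le p<\infty$ and regularity $s>1/p$. For even $p$ we give a short, elementary proof, which treats hard and soft thresholding together. It rests on writing their $U$-statistic as an average of products of independent block means. For non-even $p$ they interpolate between two $U$-statistics, and we show that the statement is then false: a power of $n$ is lost on every ball that contains a density of norm smaller than its radius. We replace the interpolation by a block statistic which extends the $U$-statistic. With this change, the same short proof gives the stated rate for every real $p\ge2$.

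*Keywords:* adaptive estimation; Besov spaces; density estimation; global thresholding; sample splitting; $U$-statistic

## 1. Introduction

This paper concerns the estimation of a density $f$ of unknown regularity from independent observations $X_1,\dots,X_n$, by wavelet estimates which keep or discard a whole resolution level at a time.

A linear estimate attains the minimax rate only if its bandwidth is matched to the regularity of $f$. Data-driven ways of doing this go back to Efromovich (1985) for Fourier series and to Lepskii (1990) for the white noise model. Thresholding wavelet coefficients one by one adapts over a very wide range of classes, at the cost of a logarithmic factor (Donoho *et al.* 1996). Thresholding in blocks can remove this factor (Hall *et al.* 1998). See Härdle *et al.* (1998) for a general account.

Kerkyacharian, Picard and Tribouley (1996), hereafter KPT, start from the expansion

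$$f=\sum_k\alpha_k\phi_{0k}+\sum_{j\ge0}\sum_k\beta_{jk}\psi_{jk}. \tag{1}$$

They keep level $j$ when an estimate of its energy $\Theta_j=\sum_k|\beta_{jk}|^p$ exceeds $2^jn^{-p/2}$. The rule needs no knowledge of the regularity, support or size of $f$. The energy is estimated by a $U$-statistic when $p$ is an even integer, and by a geometric mean of two $U$-statistics otherwise.

We measure the performance of an estimate over a class $\mathcal F$ by

$$R_n(\hat f;\mathcal F)=\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_p^p,\qquad 2\le p<\infty .$$

The estimate is *adaptive* over a family of classes if, on each class, this risk is within a constant factor of its infimum over all estimates. Theorem 1 of KPT asserts the bound $Cn^{-sp/(1+2s)}$, and hence adaptivity, on balls of $B_{spq}$ consisting of compactly supported densities, with $s>1/p$. We obtain three results in this setting.

1. For even $p$, we prove the bound for the estimate of KPT, with hard or soft thresholding, over their whole range of parameters.
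2. For non-even $p$, their statement cannot be proved, because it is false. We give a counterexample in every ball that contains a density of norm smaller than its radius.
3. For every real $p\ge2$, the bound holds with an energy estimate that reduces to theirs when $p$ is even. One proof gives both this and the first result.

The original proof expands high moments of the $U$-statistic and classifies the patterns of coinciding indices (Lemmas 2, 3 and 6 of KPT). It also uses Rosenthal's inequality, a Besov embedding, a four-term decomposition of the risk and a separate argument for soft thresholding. Durastanti (2016) follows the same moment method for regression on the sphere. Tribouley and Viennet (1998) approach $L_p$ adaptation for mixing data through a concentration inequality of Talagrand.

None of these tools is needed here, because of two observations. First, the $U$-statistic is an average of statistics that are *linear* in one block of the sample, so a bound for ordinary sample means controls it. Second, both thresholding weights satisfy two pointwise inequalities, which turn a single moment bound into a risk bound without any tail estimate.

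Several ingredients are borrowed. Averaging over arrangements of the sample and then using convexity is a device of Hoeffding (1963, Section 5). Koltchinskii and Li (2023) evaluate multilinear forms at independent block estimates and control them by moments of linear functionals, in order to estimate smooth functionals. Inequality (11) below is of the kind used by Brezis and Lieb (1983). What we add is their application to this estimate, the reduction in Section 3.3, the statistic for non-even $p$ and the counterexample.

## 2. Main results

### 2.1. SUMMARY

Section 2.2 fixes the notation. Section 2.3 defines the estimates and states the two theorems, and Section 2.4 states the lemmas. The whole proof of the risk bound consists of Lemma 1 and Sections 3.1–3.3. The counterexample is in Section 3.4. The Appendix recalls the classical minimax lower bound, with its proof.

### 2.2. WAVELETS AND BESOV SPACES

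Let $\phi$ and $\psi$ be the scaling function and the wavelet of an orthonormal multiresolution analysis (Meyer 1990). As in KPT, they are of class $\mathcal C^r$ and supported in some interval $[-A,A]$, and $\int\psi=0$. Put $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$, and define $\phi_{jk}$ likewise. The coefficients in (1) are $\alpha_k=\int f\phi_{0k}$ and $\beta_{jk}=\int f\psi_{jk}$.

We write $|a|_t$ for the $\ell_t$ norm of a sequence, $\|g\|_t$ for the $L_t$ norm of a function, and $[Z]_m=(\mathrm E|Z|^m)^{1/m}$ for a random variable. The Besov norm and the classes are those of KPT:

$$\|f\|_{spq}=|\alpha|_p+\Big|\big(2^{j(s+1/2-1/p)}|\beta_{j\cdot}|_p\big)_{j\ge0}\Big|_q,$$

$$\mathcal F=\mathcal F_{spq}(M,B)=\{f\text{ density}:\ \operatorname{supp}f\subset[-B,B],\ \|f\|_{spq}\le M\}.$$

Throughout, $2\le p<\infty$, $s>1/p$, $1\le q\le\infty$ and $0<M,B<\infty$. With this definition of the norm, the further restriction $s<r+1$ of KPT is not needed. We call $\mathcal F$ *non-degenerate* if it contains a density of norm strictly less than $M$.

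The letters $C$ and $c$ denote positive constants. They may depend on the wavelets, the class, the fixed parameters of the estimate and the order of a moment, but never on $n$, $j$ or $f\in\mathcal F$.

**Lemma 1** (Meyer). *For $1\le t\le\infty$,*

$$\Big\|\sum_ka_k\psi_{jk}\Big\|_t\le C2^{j(1/2-1/t)}|a|_t,$$

*and the same holds with $\phi$ in place of $\psi$.*

*Proof.* At most $2A+1$ terms are non-zero at any point. This gives the case $t=\infty$. For finite $t$ it gives $|\sum_k a_k\psi_{jk}|^t\le(2A+1)^{t-1}\sum_k|a_k|^t|\psi_{jk}|^t$, which we integrate. □

For $f\in\mathcal F$ we have

$$2^{j(1/2-1/p)}|\beta_{j\cdot}|_p\le M2^{-js},\qquad \|f\|_\infty\le C. \tag{2}$$

The first bound comes from the definition of the norm. By Lemma 1, level $j$ of (1) is then uniformly bounded by $C2^{-j(s-1/p)}$, and summing gives the second.

At level $j$, all true and empirical coefficients vanish unless $|k|\le2^jB+A$. Sums over $k$ are restricted to these indices, of which there are at most $C2^j$.

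### 2.3. ESTIMATES AND RESULTS

Let $\hat\alpha_k=n^{-1}\sum_i\phi_{0k}(X_i)$, $\hat\beta_{jk}=n^{-1}\sum_i\psi_{jk}(X_i)$ and $j_1=\lfloor\log_2n\rfloor$. The estimate is

$$\hat f=\sum_k\hat\alpha_k\phi_{0k}+\sum_{j=0}^{j_1}\hat\eta_j\sum_k\hat\beta_{jk}\psi_{jk}. \tag{3}$$

Given an energy estimate $\hat\Theta_j$, a constant $\kappa>0$ and $\tau_j=2^jn^{-p/2}$, the hard and soft weights are respectively

$$\hat\eta_j=1_{\{\hat\Theta_j\ge\kappa\tau_j\}},\qquad \hat\eta_j=\Big(1-\frac{\kappa\tau_j}{\hat\Theta_j}\Big)1_{\{\hat\Theta_j\ge\kappa\tau_j\}}. \tag{4}$$

For an even integer $t\ge2$, let

$$U_j(t)=\frac{(n-t)!}{n!}\sum_{i_1,\dots,i_t\text{ distinct}}\ \sum_k\psi_{jk}(X_{i_1})\cdots\psi_{jk}(X_{i_t}). \tag{5}$$

KPT take $\kappa=1$, and $\hat\Theta_j=U_j(p)$ for even $p$. For other $p$ they choose even integers $2\le p_1<p<p_2$, write $p=\lambda p_1+(1-\lambda)p_2$, and take

$$\hat\Theta_j=U_j(p_1)^\lambda\,U_j(p_2)^{1-\lambda}. \tag{6}$$

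Read literally, their formula (9) is $t!$ times (5). This only changes $\kappa$, so our results cover both readings.

We now define an energy estimate for every real $p\ge2$. Let $d$ be the largest even integer not exceeding $p$, let $n\ge d$, and put

$$H(x_1,\dots,x_d)=x_1\cdots x_d\,|x_d|^{p-d},\qquad\text{so that}\quad H(x,\dots,x)=|x|^p.$$

The last factor is $1$ when $p=d$. A *split* is a $d$-tuple $(I_1,\dots,I_d)$ of disjoint subsets of $\{1,\dots,n\}$, each of size $\lfloor n/d\rfloor$. Let $\hat\beta^I_{jk}$ be the mean of $\psi_{jk}(X_i)$ over $i\in I$. Fix any non-empty, non-random collection of splits, and set

$$\hat\Theta_j=\text{the average, over this collection, of}\quad\sum_kH\big(\hat\beta^{I_1}_{jk},\dots,\hat\beta^{I_d}_{jk}\big). \tag{7}$$

*When $p$ is even and all splits are used, (7) equals $U_j(p)$.* Indeed, multiplying out the block means gives a weighted average of $\sum_k\psi_{jk}(X_{i_1})\cdots\psi_{jk}(X_{i_p})$ over tuples of distinct indices. By symmetry, all these tuples receive the same weight.

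**Theorem 1.** *Let $2\le p<\infty$ and $\kappa>0$. Define $\hat f$ by (3) and (7), with either weight in (4). For all $s>1/p$, $1\le q\le\infty$ and $M,B>0$, there is a constant $C$, independent of the collection of splits, such that*

$$R_n\big(\hat f;\mathcal F_{spq}(M,B)\big)\le Cn^{-sp/(1+2s)}\qquad(n\ge d).$$

*In particular, this holds for the estimate of KPT when $p$ is even. The estimate $\hat f$ is adaptive over the non-degenerate classes $\mathcal F_{spq}(M,B)$.*

A single split is allowed, so the $U$-statistic never has to be computed. The next theorem shows that some change to (6) is necessary.

**Theorem 2.** *Let $p>2$ not be an even integer, and let $\kappa>0$. Define $\tilde f$ by (3) and (6), with either weight in (4) and any convention when a factor in (6) is negative. Let $\varepsilon>0$ satisfy*

$$\varepsilon<\frac1{2p_2},\qquad\varepsilon p<(1-\lambda)\Big(\frac{p_2}p-1\Big). \tag{8}$$

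*For every $s>1/p$, every non-degenerate class $\mathcal F_{spq}(M,B)$ and all large $n$,*

$$R_n\big(\tilde f;\mathcal F_{spq}(M,B)\big)\ge c\,n^{-(s-\varepsilon)p/(1+2(s-\varepsilon))}.$$

*Hence $\tilde f$ does not attain the rate $n^{-sp/(1+2s)}$.*

The gap in the original argument is in Section 3.3 of KPT. There the energy of order $p_2$ is bounded through $B_{spq}\subset B_{s_2p_2q}$, with $s_2=s-1/p+1/p_2<s$. This does not force the levels with $n^{1/(1+2s)}\ll2^j\ll n^{1/(1+2s_2)}$ to be discarded. Our counterexample uses one of these levels.

### 2.4. BASIC INGREDIENTS OF THE PROOFS

Fix $f\in\mathcal F$ and a level $j$ with $N=2^j\le n$. We measure everything in units of the noise:

$$b_k=\sqrt n\,\beta_{jk},\qquad\xi^I_k=\sqrt n\,(\hat\beta^I_{jk}-\beta_{jk}),\qquad\rho=\Big(\frac1N\sum_k|b_k|^p\Big)^{1/p},\qquad\hat\theta=\frac{\hat\Theta_j}{\tau_j}.$$

Thus $\hat\theta$ estimates $\rho^p=\Theta_j/\tau_j$. We omit the superscript $I$ for the full sample. By (2), and by Hölder's inequality,

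$$\sqrt{N/n}\;\rho\le MN^{-s},\qquad\frac1N\sum_k|b_k|^t\le C\rho^t\quad(1\le t\le p). \tag{9}$$

The first lemma is a standard bound for sample means. The second is the only information on $\hat\Theta_j$ that we use.

**Lemma 2.** *Let $\delta>0$, $m\ge1$ and $\operatorname{card}I\ge\delta n$. For every non-random sequence $a$,*

$$\Big[\sum_ka_k\xi^I_k\Big]_m\le C|a|_2,$$

*where $C$ may depend on $\delta$ and $m$. In particular, $[\xi^I_k]_m\le C$. The same holds with $\phi_{0k}$ in place of $\psi_{jk}$.*

**Lemma 3.** *For the statistic (7) and every $m\ge2$,*

$$[\hat\theta-\rho^p]_m\le C\big(N^{-1/2}+\rho+\rho^{p-1}\big). \tag{10}$$

The last lemma is classical. It serves only to deduce adaptivity from the risk bound.

**Lemma 4.** *If $\mathcal F$ is non-degenerate, then $R_n(f^*;\mathcal F)\ge cn^{-sp/(1+2s)}$ for every estimate $f^*$.*

## 3. Proofs

### 3.1. PROOF OF LEMMA 2

Assume $|a|_2=1$ and let $g=\sum_ka_k\psi_{jk}$. Then $\|g\|_2=1$, and $\|g\|_\infty\le C\sqrt N\le C\sqrt n$ by Lemma 1. The variable to be bounded is

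$$S=\sum_{i\in I}Y_i,\qquad Y_i=\frac{\sqrt n}{\operatorname{card}I}\big(g(X_i)-\mathrm Eg(X_i)\big).$$

The $Y_i$ are independent and centred, with $|Y_i|\le C$ and $\mathrm EY_i^2\le\|f\|_\infty/(\delta^2n)\le C/n$. Since $e^y\le1+y+Cy^2$ on a bounded interval,

$$\mathrm Ee^{\pm S}\le(1+C/n)^n\le e^C.$$

This bounds every moment of $S$. The argument for $\phi$ is identical. □

### 3.2. PROOF OF LEMMA 3

By Minkowski's inequality it suffices to treat one split. Its blocks have size at least $n/(2d)$, so Lemma 2 applies to them. Put

$$u_k=(b_k,\dots,b_k),\qquad v_k=(\xi^{I_1}_k,\dots,\xi^{I_d}_k),$$

and write $|\cdot|$ for the maximum norm on $\mathbb R^d$. All moments of $|v_k|$ are bounded, by Lemma 2. Since $H$ is positively homogeneous of degree $p$,

$$\hat\theta-\rho^p=\frac1N\sum_k\big(H(u_k+v_k)-H(u_k)\big).$$

For all $u,v\in\mathbb R^d$,

$$|H(u+v)-H(u)-H(v)|\le C\big(|u|^{p-1}|v|+|u||v|^{p-1}\big). \tag{11}$$

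To see this, assume by symmetry that $|v|\le|u|$. The function $H$ is $\mathcal C^1$, with $\sum_l|\partial_lH(x)|\le p|x|^{p-1}$. Hence $|H(u+v)-H(u)|\le p(2|u|)^{p-1}|v|$. Moreover, $|H(v)|\le|v|^p\le|u|^{p-1}|v|$.

By (11), Minkowski's inequality and (9),

$$\Big[\hat\theta-\rho^p-\frac1N\sum_kH(v_k)\Big]_m\le\frac CN\sum_k\big(|b_k|^{p-1}+|b_k|\big)\le C(\rho^{p-1}+\rho).$$

It remains to bound the pure noise term. We have $H(v_k)=a_k\xi^{I_1}_k$, where $a_k$ depends only on the blocks $I_2,\dots,I_d$ and $|a_k|\le|v_k|^{p-1}$. Apply Lemma 2 conditionally on these blocks, and then Minkowski's inequality with exponent $m/2$:

$$\Big[\sum_kH(v_k)\Big]_m\le C\big[\,|a|_2\big]_m\le C\Big(\sum_k[a_k]_m^2\Big)^{1/2}\le C\sqrt N .$$

Dividing by $N$ completes the proof of (10). □

### 3.3. PROOF OF THEOREM 1

Fix $j\le j_1$ and write $\hat\eta=\hat\eta_j$. Both weights in (4) satisfy $0\le\hat\eta\le1$ and

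$$\kappa\hat\eta\le|\hat\theta|,\qquad(1-\hat\eta)\,\hat\theta\le\kappa. \tag{12}$$

Consider the error at level $j$,

$$e_j=\Big(\mathrm E\Big\|\sum_k(\hat\eta\hat\beta_{jk}-\beta_{jk})\psi_{jk}\Big\|_p^p\Big)^{1/p}.$$

We have $\sqrt n(\hat\eta\hat\beta_{jk}-\beta_{jk})=\hat\eta\xi_k-(1-\hat\eta)b_k$. The variable $Z=(N^{-1}\sum_k|\xi_k|^p)^{1/p}$ satisfies $[Z]_{2p}^p\le N^{-1}\sum_k[\xi_k]_{2p}^p\le C$. Lemma 1 and the Cauchy–Schwarz inequality therefore give

$$e_j\le C\sqrt{N/n}\,\big[\hat\eta Z+(1-\hat\eta)\rho\big]_p\le C\sqrt{N/n}\,\big([\hat\eta]_{2p}+\rho\,[1-\hat\eta]_p\big). \tag{13}$$

*If $\rho\le1$*, the first inequality in (12) and Lemma 3 give

$$\kappa[\hat\eta]_{2p}\le\rho^p+[\hat\theta-\rho^p]_{2p}\le C(\rho+N^{-1/2}).$$

So the last factor in (13) is at most $C(\rho+N^{-1/2})$.

*If $\rho>1$*, the second inequality in (12) gives $(1-\hat\eta)\rho^p\le\kappa+|\hat\theta-\rho^p|$. By Lemma 3,

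$$\rho^p[1-\hat\eta]_p\le C\rho^{p-1}.$$

So the last factor in (13) is at most $C$.

In both cases, using (9),

$$e_j\le C\sqrt{N/n}\,\big(\min(1,\rho)+N^{-1/2}\big)\le C\min\big(\sqrt{2^j/n},\,2^{-js}\big)+Cn^{-1/2}.$$

The error in the $\phi$ part of (3) is at most $Cn^{-1/2}$, by Lemmas 1 and 2. The omitted levels $j>j_1$ contribute at most $C\sum_{j>j_1}2^{-js}\le Cn^{-s}$, by Lemma 1 and (2). Minkowski's inequality now yields

$$\big(\mathrm E\|\hat f-f\|_p^p\big)^{1/p}\le C\Big(\sum_{j\ge0}\min\big(\sqrt{2^j/n},\,2^{-js}\big)+\frac{j_1+2}{\sqrt n}+n^{-s}\Big).$$

Cutting the sum at $2^j=n^{1/(1+2s)}$ gives two geometric series, each at most $Cn^{-s/(1+2s)}$. The other two terms are of smaller order, because $s/(1+2s)<\min(1/2,s)$. This proves the risk bound, and adaptivity follows from Lemma 4. □

**Remarks.** The condition $s>1/p$ was used only to bound $\|f\|_\infty$. The risk bound therefore holds for every $s>0$ on the subclass where $\|f\|_\infty\le L$, with $C$ depending also on $L$.

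By (13) and (9), the linear estimate with weights $1_{\{2^j\le n^{1/(1+2s)}\}}$ obeys the same bound. The comparison of $\hat f$ with that estimate, which KPT state after their theorem, follows by the triangle inequality.

### 3.4. PROOF OF THEOREM 2

We construct a level that carries negligible signal but is kept. Many small coefficients keep $U_j(p_1)$ positive, and one large coefficient inflates $U_j(p_2)$.

*Perturbations within the class.* Choose $f_0\in\mathcal F$ with $\|f_0\|_{spq}<M$. Its wavelet series converges uniformly, so we may take $f_0$ continuous. Hence $f_0\ge2c_0>0$ on some interval $J\subset[-B,B]$.

For large $N=2^j$, the set $D=\{k:\operatorname{supp}\psi_{jk}\subset J\}$ has between $cN$ and $CN$ elements. Consider

$$f=f_0+\sum_{k\in D}w_k\psi_{jk},\qquad|w|_p\le(M-\|f_0\|_{spq})\,N^{-s-1/2+1/p}. \tag{14}$$

Then $\|f\|_{spq}\le M$ and $\int f=1$. By Lemma 1, $\|f-f_0\|_\infty\le CN^{-(s-1/p)}$. So for large $N$ we have $f\ge c_0$ on $J$, and $f\in\mathcal F$.

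*Choice of the density.* By (8), $\varepsilon<1/p<s$. Choose $j$ with

$$N\le n^{1/(1+2(s-\varepsilon))}<2N .$$

Then $j\le j_1$, and $\sqrt n$ is of order $N^{s-\varepsilon+1/2}$. Fix $k_0\in D$ and take

$$|w_{k_0}|=\gamma N^{-s-1/2+1/p},\qquad|w_k|=\gamma N^{-s-1/2}\quad(k\in D,\ k\ne k_0).$$

Here $\gamma>0$ is a constant small enough for (14) to hold. Give each $w_k$ the sign of the corresponding coefficient of $f_0$, so that $|\beta_{jk}|\ge|w_k|$. In the notation of Section 2.4,

$$|b_k|\ge cN^{-\varepsilon}\ \ (k\in D),\qquad|b_{k_0}|\ge cN^{1/p-\varepsilon},\qquad\rho\le CN^{-\varepsilon},$$

where the last bound comes from (9).

For $t\in\{p_1,p_2\}$, put $\theta(t)=N^{-1}\sum_kb_k^t$. The indices in $D$ give $\theta(t)\ge cN^{-\varepsilon t}$, and the index $k_0$ gives $\theta(p_2)\ge cN^{p_2/p-1-\varepsilon p_2}$. By (8),

$$N^{1/2}\theta(t)\to\infty,\qquad\theta(p_1)^\lambda\theta(p_2)^{1-\lambda}\ge cN^{(1-\lambda)(p_2/p-1)-\varepsilon p}\to\infty. \tag{15}$$

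*The level is kept.* Put $\hat\theta(t)=n^{t/2}N^{-1}U_j(t)$. As shown after (7), $\hat\theta(t)-\theta(t)$ is the average, over all splits into $t$ blocks, of

$$\sum_{\emptyset\ne S\subset\{1,\dots,t\}}\frac1N\sum_kb_k^{\,t-\operatorname{card}S}\prod_{l\in S}\xi^{I_l}_k .$$

For each $S$, apply Lemma 2 to one block with index in $S$, conditionally on the other blocks. Since $|b|_{2t-2}\le|b|_t$, we get

$$[\hat\theta(t)-\theta(t)]_2\le\frac CN\Big(\sum_k\big(1+|b_k|^{2t-2}\big)\Big)^{1/2}\le\frac CN\Big(N^{1/2}+\big(N\theta(t)\big)^{1-1/t}\Big).$$

By the first part of (15), the right-hand side is $o(\theta(t))$. So $\hat\theta(t)/\theta(t)\to1$ in probability.

By the second part of (15), there is an event $\Omega_n$, with $P(\Omega_n)\to1$, on which both factors in (6) are positive and

$$\hat\Theta_j/\tau_j=\hat\theta(p_1)^\lambda\hat\theta(p_2)^{1-\lambda}\ge2\kappa.$$

On $\Omega_n$, either weight satisfies $\hat\eta_j\ge1/2$.

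*The cost of keeping it.* By Bessel's inequality, on $\Omega_n$,

$$\sqrt n\,\|\tilde f-f\|_2\ge|\hat\eta_j\xi-(1-\hat\eta_j)b|_2\ge\tfrac12|\xi|_2-|b|_2 .$$

By (9), $|b|_2^2\le CN\rho^2=o(N)$. On the other hand,

$$\mathrm E|\xi|_2^2=\sum_k\operatorname{Var}\psi_{jk}(X_1)\ge c_0\operatorname{card}D-\|f\|_2^2\ge cN,$$

while $[\,|\xi|_2^2]_2\le CN$ by Lemma 2. The Cauchy–Schwarz inequality gives

$$\mathrm E\big(|\xi|_2^2\,1_{\Omega_n}\big)\ge cN-CN\,P(\Omega_n^c)^{1/2}.$$

It follows that $\mathrm E\|\tilde f-f\|_2^2\ge cN/n$ for large $n$.

Finally, $\tilde f-f$ is supported in $[-B-2A,B+2A]$. By the Hölder and Jensen inequalities,

$$\mathrm E\|\tilde f-f\|_p^p\ge c\,(N/n)^{p/2}\ge c\,n^{-(s-\varepsilon)p/(1+2(s-\varepsilon))}.\qquad\square$$

## Appendix: Proof of Lemma 4

This is the argument of Assouad (1983). The minimax risk is non-increasing in $n$, so we may assume that $n$ is large. Choose $N=2^j$ with $N\le n^{1/(1+2s)}<2N$. In (14), take all sequences $w_k=\pm h$, where $h=\gamma N^{-s-1/2}$ and $\gamma$ is a small constant. Note that $h^2\le C/n$.

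Let $f$ and $f'$ differ only in the sign of $w_k$. Both are at least $c_0$ on $J$, and they agree elsewhere. Hence $\int(\sqrt f-\sqrt{f'})^2\le h^2/c_0\le C/n$. Their $n$-fold product densities $F$ and $F'$ therefore satisfy, by the Cauchy–Schwarz inequality,

$$\int\min(F,F')\ge\frac12\Big(\int\sqrt{FF'}\Big)^2\ge\frac12(1-C/n)^{2n}\ge c.$$

The $k$th coefficients of $f$ and $f'$ differ by $2h$, so for any estimate $f^*$,

$$\mathrm E_f\Big(\int(f^*-f)\psi_{jk}\Big)^2+\mathrm E_{f'}\Big(\int(f^*-f')\psi_{jk}\Big)^2\ge2h^2\int\min(F,F')\ge ch^2 .$$

Average over the signs, sum over $k\in D$, and use Bessel's inequality on $J$. For some choice of signs we obtain

$$\mathrm E_f\int_J(f^*-f)^2\ge cNh^2\ge cn^{-2s/(1+2s)}.$$

The Hölder and Jensen inequalities give the result. □

## References

Assouad, P. (1983) Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris Sér. I Math.*, **296**, 1021–1024.

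Brezis, H. and Lieb, E. (1983) A relation between pointwise convergence of functions and convergence of functionals. *Proc. Amer. Math. Soc.*, **88**, 486–490.

Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996) Density estimation by wavelet thresholding. *Ann. Statist.*, **24**, 508–539.

Durastanti, C. (2016) Adaptive global thresholding on the sphere. arXiv:1601.02844.

Efromovich, S.Y. (1985) Nonparametric estimation of a density of unknown smoothness. *Theory Probab. Appl.*, **30**, 557–568.

Hall, P., Kerkyacharian, G. and Picard, D. (1998) Block threshold rules for curve estimation using kernel and wavelet methods. *Ann. Statist.*, **26**, 922–942.

Härdle, W., Kerkyacharian, G., Picard, D. and Tsybakov, A. (1998) *Wavelets, Approximation, and Statistical Applications*. Lecture Notes in Statist. 129. New York: Springer-Verlag.

Hoeffding, W. (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, **58**, 13–30.

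Kerkyacharian, G., Picard, D. and Tribouley, K. (1996) $L^p$ adaptive density estimation. *Bernoulli*, **2**, 229–247.

Koltchinskii, V. and Li, M. (2023) Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

Lepskii, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Meyer, Y. (1990) *Ondelettes*. Paris: Hermann.

Tribouley, K. and Viennet, G. (1998) $L_p$ adaptive density estimation in a $\beta$ mixing framework. *Ann. Inst. H. Poincaré Probab. Statist.*, **34**, 179–208.
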